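# The Storage–Communication Trade-off of Distributed Minimum Energy Localisation at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how much a team of $n$ robots with limited storage must broadcast to reproduce the centralised minimum energy filter of Henderson, Trumpf and Zamani. Every robot must know its own estimate after every measurement, and costs are counted in real numbers in the limit of high precision. Known designs either store $O(n)$ numbers per robot and send $O(n)$ per measurement, or store $O(n^2)$ and send $O(1)$. Given one landmark and a mild condition on the initial geometry, we prove that for almost every isotropic prior the storage $s$ and message size $c$ satisfy $(c+1)s=\Omega(n^2)$. We also construct, for any $2\le d\le n$, a coded filter with $c=O(d)$ and $s=O(n^2\log d/d)$. Subquadratic storage and sublinear messages are therefore compatible. The construction needs very long words and is not proposed for practical use.

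## 1. Introduction

Robots that observe one another can localise more accurately than robots that work alone. The observations correlate their estimation errors, so a single measurement may change the best estimate of every pose in the team. A centralised filter handles this with a joint matrix whose size is quadratic in the number of robots, $n$. A distributed filter must decide where that matrix is kept and how much of it is transmitted.

One answer is to divide the matrix. Roumeliotis and Bekey (2002) distributed the joint Extended Kalman Filter (EKF) among the robots. Henderson, Trumpf and Zamani (2020) did the same for a geometric approximate minimum energy (GAME) filter on $\mathrm{SE}(3)^n$. Each of their robots keeps one block column of the inverse Hessian, and a robot measurement triggers a broadcast of matrix factors with up to $144n+12$ entries. The estimates equal those of the centralised filter.

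A second answer is to replicate the matrix. The Interim Master EKF of Kia, Rounds and Martínez (2016) has messages of constant size, but stores $O(n^2)$ numbers on every robot. Kia et al. (2018) move this storage to a server, which then sends a separate correction to each robot. Other methods reduce communication by changing the estimate (Carrillo-Arce et al., 2013; Luft et al., 2018; De Carli et al., 2026).

This leaves two questions. Can the messages of Henderson et al. be shortened without increasing the storage? If not, do short messages force the robots to store a constant fraction of the whole matrix? We know of no earlier lower bound for this trade-off, and of no centralised-equivalent design with both $o(n^2)$ storage and $o(n)$ message size.

In this paper we answer both questions in the negative, in the limit of high precision.

- Under the assumptions of Section 4.3, and for almost every isotropic prior, storage $s$ and message size $c$ satisfy $(c+1)s\ge\lfloor n/3\rfloor^2/40$ (Theorem 9). Arbitrary encodings and any number of communication rounds are allowed. The bound holds for stationary robots with arbitrarily small sensor errors.
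- For every power of two $d$ with $2\le d\le n$, there is a distributed filter with $c=144d+312$ and $s=O(n^2\log d/d)$ (Theorem 6).

The construction uses the coded multicasts of Maddah-Ali and Niesen (2014), in the serverless setting of Ji, Caire and Molisch (2016). Our final counting step is a cut-set argument of the kind used in those papers. Wan et al. (2021) extended coded caching to scalar linear functions of files over a finite field, and Deylam Salehi et al. (2025) study nonlinear demands over finite fields with given side information. Our requests are real rational functions of the entire matrix, of degree growing with $n$. The main new step is to split the value of any such function into short pieces, each computable from a small share of the data (Lemmas 4 and 5). It draws on residue arithmetic (Garner, 1959) and on blocks of doubling length, as used in on-line multiplication (Fischer and Stockmeyer, 1974).

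Section 2 recalls the filter and Section 3 defines the costs. Section 4 contains the construction and the lower bound. Section 5 applies them to particular cases, including one with words of $O(\log n)$ bits, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

The robots are indexed by $N=\{1,\dots,n\}$. A pose $X_k\in\mathrm{SE}(3)$ has rotation $R_k$ and position $p_k$. For $v\in\mathbb R^3$, the matrix $v_\times$ is defined by $v_\times w=v\times w$. For $\xi=(\omega,v)\in\mathbb R^6$ and $z\in\mathbb R^3$ we write

$$
\xi^\wedge=\begin{bmatrix}\omega_\times&v\\0&0\end{bmatrix},\qquad F(z)=\begin{bmatrix}-z_\times&I_3\end{bmatrix}.
$$

The matrix $F(z)^\top$ is injective, and

$$
F(z)F(z')^\top=I_3-z_\times z'_\times. \tag{1}
$$

Joint vectors and matrices are indexed in blocks of size six. A bold letter denotes a block diagonal matrix, such as $\mathbf B=\operatorname{blkdiag}(B_1,\dots,B_n)$.

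### 2.2 The GAME Filter

The filter of Henderson et al. (2020) maintains estimates $\hat X_k$ and an inverse Hessian $\Sigma\in\mathbb R^{6n\times6n}$, with $\Sigma(0)\succ0$. Robot $k$ measures its velocity $u_k=(u_{k,\omega},u_{k,v})$ with a sensor described by $B_k\in\mathbb R^{6\times6}$. Propagation is given by

$$
\dot{\hat X}_k=\hat X_ku_k^\wedge,\qquad
\dot\Sigma=\mathbf B\mathbf B^\top-\tfrac12(\mathbf U\Sigma+\Sigma\mathbf U^\top),\qquad
U_k=\begin{bmatrix}(u_{k,\omega})_\times&0\\(u_{k,v})_\times&(u_{k,\omega})_\times\end{bmatrix}. \tag{2}
$$

None of our arguments depends on the value of the coefficient $\tfrac12$.

From now on, a *measurement* is an observation by a robot $i$ of one of two things: a landmark $l$, with value $y$, or the marker $m_j$ of another robot $j$, with value $z$. The respective costs are

$$
\tfrac12\|R_iy+p_i-l\|^2_{\Omega_y},\qquad
\tfrac12\|R_iz+p_i-R_jm_j-p_j\|^2_{\Omega_z},
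$$

where $\Omega_y,\Omega_z\succ0$ are the sensor weights.

Let $J=\{i\}$ or $J=\{i,j\}$ be the set of robots involved, and let $E$ consist of the corresponding block columns of $I_{6n}$. Substitute $X_k=\hat X_k\exp(\xi_k^\wedge)$ in the cost. Let $g$ and $W$ be its gradient and Hessian with respect to $(\xi_k)_{k\in J}$ at zero. The update is

$$
\Sigma^+=(\Sigma^{-1}+EWE^\top)^{-1},\qquad
\xi=-\Sigma^+Eg,\qquad
\hat X_k^+=\hat X_k\exp(\xi_k^\wedge). \tag{3}
$$

We take $g$ and $W$ directly from this definition. They are polynomials in the measured value and the entries of the estimates involved. We need only two explicit formulas, the landmark gradient and the off-diagonal block for a robot measurement:

$$
g=F(y)^\top\hat R_i^\top\Omega_y(\hat R_iy+\hat p_i-l),\qquad
W_{ij}=-F(z)^\top\hat R_i^\top\Omega_z\hat R_jF(m_j). \tag{4}
$$

## 3. Problem Formulation

The sensor parameters, markers, landmarks and initial filter state are fixed and known to all robots.

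### 3.1 Runs

A *run* consists of the velocity signals and a finite ordered list of measurements. Measurements with the same time stamp are processed in order.

Let $\mathcal R_\rho$ be the set of runs with the following properties:

- there are at most $\rho$ measurements, all in the time interval $[0,\rho]$;
- velocities and measured values have norm at most $\rho$;
- every $\Sigma^+$ exists, is positive definite and has norm at most $\rho$.

Every run with bounded velocities on which the filter stays positive definite belongs to some $\mathcal R_\rho$.

### 3.2 Protocols

In a *protocol*, each robot holds a memory with a fixed number of bits. At each measurement the following happens.

1. All robots learn its index and time, and who observed what. Each robot learns its own velocity signal since the previous measurement. The observer also learns the measured value.
2. Over any number of rounds, the robots append bits to a common string that all of them can read. We call this string the *message*.
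3. Each robot computes its new memory from its old memory, its data from step 1, and the message.

Protocols are deterministic, and local computation is unrestricted. A protocol has *accuracy* $2^{-b}$ on a set of runs if, after every measurement, each robot $k$ can read from its memory a matrix within $2^{-b}$ of $\hat X_k^+$.

### 3.3 Costs

To prevent several real numbers from being packed into one, we count bits and divide by $b$.

A pair $(s,c)$ is *achievable* if, for every $\rho$ and all large $b$, some protocol has accuracy $2^{-b}$ on $\mathcal R_\rho$ with at most $sb+o(b)$ bits per memory and $cb+o(b)$ bits per message.

The terms $o(b)$ may depend on $\rho$ and on the fixed data, including $n$. The same holds for the constants in $O(1)$ and $O(2^{-b})$ whenever $b\to\infty$. The numbers $s$ and $c$ may not depend on $\rho$, so a robot cannot simply retain all past measurements.

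Our problem is to find the achievable pairs.

## 4. Results

We first separate the private part of the filter from its common part. We then encode the common part, and finally prove the lower bound.

### 4.1 Factored GAME Filter Formulation

The following factorisation is a variant of that of Kia et al. (2016). Robot $k$ keeps matrices $K_k$ and $M_k$, initially $I_6$ and $0$, and propagates them by

$$
\dot K_k=-\tfrac12U_kK_k,\qquad
\dot M_k=B_kB_k^\top-\tfrac12(U_kM_k+M_kU_k^\top).
$$

The *record* of a measurement consists of the label $J$ together with $g$, $W$ and $(K_k,M_k)_{k\in J}$. It contains at most $12+144+144=300$ real numbers.

A common matrix $\Pi$ starts at $\Sigma(0)$ and changes only at measurements. Let $\mathbf K_J$ and $\mathbf M_J$ be obtained from $\mathbf K$ and $\mathbf M$ by replacing the blocks outside $J$ with $I_6$ and $0$, respectively. Set

$$
\begin{aligned}
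\Pi'&=\mathbf K_J\Pi\mathbf K_J^\top+\mathbf M_J,\\
\Pi^+&=\Pi'-\Pi'E(I+WE^\top\Pi'E)^{-1}WE^\top\Pi',\\
\zeta&=\Pi^+Eg.
\end{aligned}\tag{5}
$$

The robots in $J$ then reset $(K_k,M_k)$ to $(I_6,0)$. Note that (5) depends only on $\Pi$ and the record.

**Lemma 1.** *At all times, $\Sigma=\mathbf K\Pi\mathbf K^\top+\mathbf M$. The correction in (3) is $\xi_k=-K_k\zeta_k$, with $K_k$ taken after the reset.*

*Proof.* The identity holds initially. Between measurements, both sides solve the linear equation in (2).

At a measurement, the reset matrices satisfy

$$
\Sigma=\mathbf K\Pi'\mathbf K^\top+\mathbf M,\qquad \mathbf K^\top E=E,\qquad \mathbf ME=0.
$$

Hence $\Sigma E=\mathbf K\Pi'E$ and $E^\top\Sigma E=E^\top\Pi'E$. From $\Sigma-\Sigma^+=\Sigma EWE^\top\Sigma^+$ we obtain

$$
(I+WE^\top\Sigma E)^{-1}=I-WE^\top\Sigma^+E, \tag{6}
$$

so the inverse in (5) exists. The Woodbury identity gives

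$$
\Sigma^+=\Sigma-\Sigma E(I+WE^\top\Sigma E)^{-1}WE^\top\Sigma
=\mathbf K\Pi^+\mathbf K^\top+\mathbf M.
$$

Multiplying on the right by $-Eg$ gives $\xi=-\mathbf K\zeta$. ∎

Write $\Pi_t$ for the value of $\Pi$ after measurement $t$.

**Lemma 2.** *Fix $\rho$. For a run in $\mathcal R_\rho$ and indices $t'<t$, consider the rational map that takes $\Pi_{t'}$ and records $t'+1,\dots,t$ to $\Pi_t$ and the vector $\zeta$ of measurement $t$. It is defined on a ball about its exact arguments, and its derivatives of each order are bounded there. The radius and the bounds are uniform over $\mathcal R_\rho$.*

*Moreover, errors of size $O(2^{-b})$ in each step of the factored filter cause errors of size $O(2^{-b})$ in all its variables.*

*Proof.* Grönwall's inequality bounds $K_k$, $K_k^{-1}$, $M_k$ and $\Sigma$ on $\mathcal R_\rho$. Lemma 1 then bounds $\Pi$. Induction over the at most $\rho$ measurements bounds $\hat X_k$, $g$ and $W$.

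By (6), the only inverse in (5) is uniformly bounded. It therefore stays bounded on balls of a fixed radius about the exact arguments. This proves the first claim for one step, and the chain rule extends it to at most $\rho$ steps.

The private operations are Lipschitz on bounded sets, with each pose treated as an array of 12 numbers. The second claim follows by induction over the measurements. ∎

Each variable can thus be held in $b+O(1)$ bits. An error of $O(2^{-b})$ is reduced to $2^{-b}$ by increasing the working precision by a constant. We first confirm that the two known layouts fit our model.

**Proposition 3.** *The pairs $(36n^2+84,\ 312)$ and $(36n+84,\ 72n+312)$ are achievable.*

*Proof.* The private variables $\hat X_k,K_k,M_k$ occupy 84 numbers. At a measurement, the observed robot, if any, sends its pose, and the robots in $J$ then send the record. This takes at most 312 numbers.

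If every robot stores $\Pi$, nothing else is needed. If robot $k$ stores only block column $k$, it can form that column of $\Pi'$ from the record. The robots in $J$ send $\Pi'E$, which has at most $72n$ entries. Every robot can then compute $\zeta$ and its own column of $\Pi^+$. Lemma 2 controls the rounding errors. ∎

### 4.2 Coded GAME Filter Formulation

Fix $d=2^L$ with $2\le d\le n$. By increasing $b$ by less than $d$, we may assume that $\beta=b/d$ is an integer.

Fix also a dimension and constants $\Lambda,\eta>0$. Let $x$ be a real vector of that dimension, with entries bounded by $\Lambda$. Call a smooth real function $f$ *admissible* if its derivatives of orders $0,\dots,d$ are bounded by $\Lambda$ on the ball of radius $\eta$ about $x$.

#### Reduction to an Integer Polynomial

For $0\le j\le L$, let $x^{[j]}$ be $x$ with each entry rounded down to a multiple of $2^{-2^j\beta}$. We call $x^{[0]}$ the *head*. For $0\le j<L$, define

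$$
\Delta_j=x^{[j+1]}-x^{[j]},\qquad e_j=2^{2^{j+1}\beta}\Delta_j.
$$

The entries of $\Delta_j$ lie in $[0,2^{-2^j\beta})$, and those of $e_j$ are integers.

**Lemma 4.** *For every admissible $f$ there is a polynomial with integer coefficients, determined by $f$ and the head, whose value $Z_f$ at $(e_0,\dots,e_{L-1})$ satisfies*

$$
2^{-3b}Z_f=f(x)+O(2^{-b}).
$$

*Proof.* We have $f(x)=f(x^{[L]})+O(2^{-b})$. Expand $f(x^{[L]})$ about the head to degree $d-1$. The remainder is $O(2^{-\beta d})=O(2^{-b})$. Substituting $x^{[L]}-x^{[0]}=\sum_j\Delta_j$ gives

$$
f(x)=\sum_\mu\gamma_\mu\,\mu(\Delta)+O(2^{-b}),
$$

where $\mu$ ranges over monomials in the entries of $\Delta_0,\dots,\Delta_{L-1}$. The number of monomials does not depend on $b$. The coefficients $\gamma_\mu$ are bounded and depend only on $f$ and the head.

Give each entry of $\Delta_j$ the weight $2^j$, and let $\operatorname{wt}(\mu)$ be the total weight of the factors of $\mu$. Then

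$$
|\mu(\Delta)|\le2^{-\operatorname{wt}(\mu)\beta},\qquad
\mu(\Delta)=2^{-2\operatorname{wt}(\mu)\beta}\mu(e).
$$

By the first relation, we may discard all monomials of weight at least $d$ at a cost of $O(2^{-b})$. At the same cost, we may round the remaining coefficients down to multiples of $2^{-b}$. By the second relation, the resulting sum is $2^{-3b}Z_f$, where

$$
Z_f=\sum_{\operatorname{wt}(\mu)<d}\lfloor2^b\gamma_\mu\rfloor\;2^{2(d-\operatorname{wt}(\mu))\beta}\,\mu(e).
$$

All coefficients of this polynomial are integers. ∎

Although the polynomial can have degree $d-1$, its value has only $3b+O(1)$ bits. Its residue modulo any integer can be computed from the head and the residues of the $e_j$.

#### Shares and Delivery

**Lemma 5.** *Each entry of $x$ can be encoded, separately from the other entries, into one share per robot of $(3L+1)b/d+O(1)$ bits, with the following properties.*

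1. *For any admissible $f$ known to all robots, a message of $3b+O(1)$ bits lets all robots compute a common value $f(x)+O(2^{-b})$.*
2. *For any admissible $f_1,\dots,f_n$ known to all robots, a message of $6db+O(1)$ bits lets every robot $k$ compute $f_k(x)+O(2^{-b})$.*

*The shares do not depend on the functions.*

*Proof.* Put $q=\lfloor n/d\rfloor$ and $Q=\binom nq$, so that $1\le q<n$. For large $b$, Lemma 4 gives $|Z_f|\le(\Lambda+1)2^{3b}$.

Assign distinct primes $\pi_S$ to the $q$-element subsets $S\subset N$ so that

$$
\log_2\pi_S=3b/Q+O(1),\qquad \prod_S\pi_S>2(\Lambda+1)2^{3b}.
$$

Such primes exist by Bertrand's postulate, applied to $Q$ consecutive dyadic intervals. By the Chinese remainder theorem, the residues $Z_f\bmod\pi_S$ determine $Z_f$.

Robot $k$ stores the head and the residues $e_j\bmod\pi_S$ for all $j$ and all $S\ni k$. It belongs to $Qq/n\le Q/d$ of the subsets. Its share of one entry therefore has at most

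$$
\frac bd+L\cdot\frac Qd\cdot\frac{3b}Q+O(1)
$$

bits, as claimed. By Lemma 4, every member of $S$ can compute $Z_f\bmod\pi_S$ for every known admissible $f$.

For part 1, one member of each $S$ sends this residue.

For part 2, pad all residues to a common length. For each subset $S'$ of size $q+1$ and each $k\in S'$, let

$$
r_k=Z_{f_k}\bmod\pi_{S'\setminus\{k\}}.
$$

Robot $k$ needs $r_k$, and all other members of $S'$ can compute it. Choose distinct $i,j\in S'$. Robot $i$ sends the bitwise exclusive or of the words $r_k$ with $k\ne i$, and robot $j$ sends $r_i$.

Robot $i$ receives its word directly. Any other $k\in S'$ knows all terms of the exclusive or except $r_k$, and so recovers $r_k$. As $S'$ varies, robot $k$ obtains $Z_{f_k}\bmod\pi_S$ for every $S\not\ni k$. It computes the remaining residues itself.

There are $Q(n-q)/(q+1)\le Qd$ subsets $S'$. Each costs two words of $3b/Q+O(1)$ bits, giving at most $6db+O(1)$ bits in total. ∎

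#### The Recursive Filter

We keep an old value of $\Pi$ in coded form, together with all later records. A newer value is encoded in the background, as in the global rebuilding of dynamic data structures (Overmars, 1983).

**Theorem 6.** *For any fixed data and any power of two $d$ with $2\le d\le n$, the pair*

$$
s=(216\log_2d+1356)\,\frac{n^2}{d},\qquad c=144d+312
$$

*is achievable.*

*Proof.* Let $H=\lceil n^2/d\rceil\le2n^2/d$, and put $\Pi_t=\Sigma(0)$ for $t\le0$. Divide the measurements into epochs $t_0+1,\dots,t_0+H$, where $t_0=0,H,2H,\dots$.

At the start of an epoch, each robot holds its private variables, its shares of the $36n^2$ entries of $\Pi_{t_0-H}$, and all records after index $t_0-H$. For $t_0=0$ these are computed from the fixed data.

At each measurement of the epoch, the robots perform three steps.

1. They form and send the record as in Proposition 3, and all of them store it. This costs 312 numbers.
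2. By (5), each entry of $\zeta_k$ is a function of $\Pi_{t_0-H}$ specified by the stored records. Six applications of Lemma 5(2) deliver $\zeta_k$ to robot $k$, for all $k$ at once. This costs $36d$ numbers. Each robot updates its pose using Lemma 1.
3. Each entry of $\Pi_{t_0}$ is also a known function of $\Pi_{t_0-H}$. Using Lemma 5(1), the robots evaluate the next $36d$ entries, or as many as remain. Each robot keeps only its own shares of the results. This costs at most $108d$ numbers.

Since $36dH\ge36n^2$, all of $\Pi_{t_0}$ is encoded by the end of the epoch. The robots then discard the old shares and the records up to index $t_0$. They now hold what is required for the next epoch.

All robots use the same rounded records, so they agree on the functions in steps 2 and 3. Suppose inductively that the encoded matrix and the records have errors $O(2^{-b})$. For large $b$, Lemma 2 shows that these functions are admissible, with $\Lambda$ and $\eta$ independent of $b$ and of the run. Lemmas 2 and 5 then show that the new values also have errors $O(2^{-b})$.

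The three steps send at most $144d+312$ numbers. A robot stores two sets of shares, at most $2H$ records, and 84 private numbers. Labels and counters take $O(1)$ bits. The storage is therefore at most

$$
72(3L+1)\frac{n^2}{d}+600H+84\le(216L+1356)\frac{n^2}{d}.\qquad∎
$$

**Remark 7.** The construction need not hide a full matrix in temporary workspace. The functions used are rational with rational coefficients. Encoding and decoding thus consist of a number of integer additions, multiplications and divisions with remainder that is independent of $b$, on operands of $O(b)$ bits. Each such operation is computable in logarithmic space (see Hesse et al., 2002, for division), as is any composition of a fixed number of them. Apart from the old memory, the message and the new memory, $O(\log b)$ bits suffice for these steps.

### 4.3 Lower Bound

Throughout this subsection, $n\ge3$ and $\nu=\lfloor n/3\rfloor$. We write $(R_k,p_k)$ for the *initial* estimates. They predict the measured values

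$$
y_j^0=R_j^\top(l-p_j),\qquad z_{ij}^0=R_i^\top(R_jm_j+p_j-p_i).
$$

**Assumption A.** There is at least one landmark $l$, we have $\Sigma(0)=\sigma I$ with $\sigma>0$, and $z^0_{ij}\ne0$ for all $i\ne j$.

The last condition says that no marker starts at the origin of another robot's frame.

Call a run *$(h,\epsilon)$-quiet* if all velocities are zero, measurement $t$ occurs at time $th$, and every measured value is within $\epsilon$ of its initial prediction.

#### Test Runs

The test runs place $\nu^2$ parameters in the joint matrix. They then make all of these parameters appear, within a short time, in the estimates of a chosen set of robots.

Let $A\subset N$ have size $a$, where $1\le a\le\nu$. Choose disjoint sets $N_1,N_2\subset N\setminus A$, each of size $\nu$. Split $N_1$ into $\lceil\nu/a\rceil$ groups of size at most $a$. Choose a map $i\mapsto k(i)$ from $N_1$ to $A$ that is injective on each group.

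The runs have parameters $\theta\in[-1,1]^{N_1\times N_2}$ and $\lambda\in[-1,1]$. They use vectors $v_{ij}$ and $\delta_j$ of norm at most one, chosen below. There are three kinds of stage.

- In the *loading* stage, every $i\in N_1$ observes every $j\in N_2$, with value $z_{ij}^0+\theta_{ij}v_{ij}$.
- In a *sweep*, every $j\in N_2$ observes the landmark, with value $y_j^0+\lambda\delta_j$.
- In the *linking* of a group, each member $i$ observes $k(i)$, with value $z^0_{i\,k(i)}$.

A *pass* starts with a sweep. It then links each group in turn, following each linking with another sweep. Its length is

$$
T_1=\nu(\lceil\nu/a\rceil+2)\le4\nu^2/a. \tag{7}
$$

A test run consists of the loading stage and $\kappa$ passes, with zero velocities and period $h$. It has $T=\nu^2+\kappa T_1$ measurements. The robots in $A$ never observe anything, so their own data do not depend on $\theta$.

We now choose the vectors. A bar denotes evaluation at the initial estimates, with the actual measured values. For $\lambda=1$, (4) gives the sweep gradient

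$$
\bar g_j=F(y_j^0+\delta_j)^\top R_j^\top\Omega_yR_j\delta_j.
$$

By (1), the derivative of $\delta_j\mapsto F(m_j)\bar g_j$ at zero is

$$
\big(I-(m_j)_\times(y_j^0)_\times\big)R_j^\top\Omega_yR_j.
$$

This is nonzero, because the singular matrix $(m_j)_\times(y_j^0)_\times$ cannot equal $I$. Choose $\delta_j$ with $F(m_j)\bar g_j\ne0$. With $k=k(i)$, set

$$
w_{ij}=R_i^\top\Omega_zR_jF(m_j)\bar g_j,\qquad
\psi_{ij}=F(m_k)^\top R_k^\top\Omega_zR_i\big(z_{ik}^0\times(v_{ij}\times w_{ij})\big).
$$

Since $w_{ij}\ne0$, the vectors $v\times w_{ij}$ fill a plane. Not all of them are parallel to $z^0_{ik}\ne0$, so we can choose a unit vector $v_{ij}$ with $\psi_{ij}\ne0$.

Fix a pass and a pair $(i,j)$. Consider the corrections of robot $k(i)$ at the landmark measurements of robot $j$. Let $\xi^{\rm before}$ and $\xi^{\rm after}$ be those in the sweeps immediately before and after the group of $i$ is linked. Define

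$$
\chi_{ij}=\frac{\langle\xi^{\rm after}-\xi^{\rm before},\,\psi_{ij}\rangle}{\sigma^3\|\psi_{ij}\|^2}.
$$

**Lemma 8.** *Let $h=0$ and let $\sigma T$ be sufficiently small. Then the filter stays positive definite on all test runs. For $\lambda=1$ and every pass,*

$$
\chi_{ij}=\theta_{ij}+\chi_{ij}^0+O(\sigma T^3), \tag{8}
$$

*where $\chi^0_{ij}$ does not depend on $\theta$ or $\sigma$. The constants depend only on bounds for the initial poses, markers, landmark, sensor weights and $1/\|\psi_{ij}\|$.*

*Proof.* With $h=0$ we have

$$
\Sigma^+=\sigma(I+\sigma Y)^{-1}, \tag{9}
$$

where $Y$ is the sum of the matrices $EWE^\top$ up to and including the current measurement.

As long as each estimate is within distance one of its initial value, $g$ and $W$ are bounded. Then $\|Y\|=O(T)$, $0\prec\Sigma^+\preceq2\sigma I$, and each correction is $O(\sigma)$. By induction, each estimate moves by only $O(\sigma T)$ in total, so these bounds hold throughout the run. It follows that

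$$
\|g-\bar g\|=O(\sigma T),\qquad \|Y-\bar Y\|=O(\sigma T^2).
$$

Expanding (9) gives

$$
\Sigma^+=\sigma I-\sigma^2Y+\sigma^3Y^2+O(\sigma^4T^3).
$$

For $k\in A$, the only off-diagonal blocks $Y_{ki}$ that can be nonzero have $i\in N_1$. In particular, $Y_{kj}=0$ for $j\in N_2$. The correction of robot $k$ at a landmark measurement of robot $j$ is therefore

$$
\xi_k=-\sigma^3\sum_{i\in N_1}\bar Y_{ki}\bar Y_{ij}\bar g_j+O(\sigma^4T^3).
$$

Here $\bar Y_{ij}=\bar W_{ij}$ comes from the loading stage. The block $\bar Y_{ki}$ is the sum of one copy of $\bar W_{ik}^\top$ for each time that $i$ has observed $k$.

Take $k=k(i)$. Between the two sweeps that define $\chi_{ij}$, robot $i$ observes $k$ once, and no other robot observes $k$. By (4) and (1),

$$
\begin{aligned}
\sigma^{-3}(\xi^{\rm after}-\xi^{\rm before})
&=-\bar W_{ik}^\top\bar W_{ij}\bar g_j+O(\sigma T^3)\\
&=-F(m_k)^\top R_k^\top\Omega_zR_i\Big(I-(z^0_{ik})_\times(z^0_{ij}+\theta_{ij}v_{ij})_\times\Big)w_{ij}+O(\sigma T^3).
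\end{aligned}
$$

The leading term is $\theta_{ij}\psi_{ij}$ plus a constant vector. This proves (8). ∎

#### The Storage–Communication Inequality

**Theorem 9.** *Under Assumption A, the following holds for almost every $(\sigma,h)\in(0,\infty)^2$ and every $\epsilon>0$.*

*Suppose that for every $\rho$ and all large $b$ there is a protocol of accuracy $2^{-b}$ on the $(h,\epsilon)$-quiet runs in $\mathcal R_\rho$. Suppose that robot $k$ has at most $s_kb+o(b)$ bits of memory, where $s_k=\infty$ is allowed, and that a run with $T$ measurements uses at most $cTb+o(b)$ message bits in total. Then*

$$
\sum_{k\in N}s_k\ge\nu^2,\qquad
\sum_{k\in A}s_k\ge\nu^2\Big(1-\frac{4c}{|A|}\Big)\quad\text{whenever }1\le|A|\le\nu. \tag{10}
$$

*In particular, for almost every $\sigma>0$, every achievable pair satisfies*

$$
s\ge\nu/5,\qquad (c+1)s\ge\nu^2/40. \tag{11}
$$

*Proof.* Fix $A$ and $\kappa$. We first show that each pass determines $\theta$ locally. Define

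$$
\mathcal D(\sigma,h,\lambda)=\prod_{\text{passes}}\det\frac{\partial\chi}{\partial\theta}\Big|_{\theta=0}.
$$

Propagation in a test run is $\Sigma\mapsto\Sigma+h\mathbf B\mathbf B^\top$, a formula that makes sense for any real $h$. Let $\mathcal O\subset(0,\infty)\times\mathbb R^2$ be the set of $(\sigma,h,\lambda)$ for which all $\Sigma$ and $\Sigma^+$ exist and are positive definite at $\theta=0$. This set is open, and $\mathcal D$ is real analytic on it.

At $\lambda=0$ and $\theta=0$, all residuals vanish, so $g=0$ and $W\succeq0$ at every step. Hence $\mathcal O$ contains $(0,\infty)\times[0,\infty)\times\{0\}$. By Lemma 8, it also contains $\{\sigma_0\}\times\{0\}\times[0,1]$ for all small $\sigma_0>0$. These sets lie in one connected component of $\mathcal O$.

For $h=0$ and $\lambda=1$, the recursion (9) is analytic in $(\sigma,\theta)$ near $(0,0)$. By (8), $\chi$ extends analytically to $\sigma=0$, where it equals $\theta+\chi^0$. Its Jacobian there is the identity. Thus $\mathcal D(\sigma_0,0,1)\ne0$ for small $\sigma_0$, and $\mathcal D$ does not vanish identically on the component.

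It follows that some derivative $\partial_\lambda^r\mathcal D(\sigma,h,0)$ is a nonzero analytic function on $(0,\infty)^2$. Its zero set has measure zero. Outside this set, $\mathcal D(\sigma,h,\lambda)\ne0$ for all sufficiently small $\lambda\ne0$. We discard the union of these null sets over the countably many choices of $A$ and $\kappa$.

Now fix a remaining pair $(\sigma,h)$ and a small $\lambda\in(0,\epsilon]$. By the inverse function theorem, there is a closed cube $\Theta$ about zero on which every pass satisfies

$$
\|\theta-\theta'\|\le C\|\chi(\theta)-\chi(\theta')\|
$$

for some constant $C$. If $\lambda$ and $\Theta$ are small enough, the runs are $(h,\epsilon)$-quiet and lie in one $\mathcal R_\rho$. Their corrections are then also small enough to be recovered smoothly from consecutive estimates by the matrix logarithm.

Consequently, $\chi$ is a Lipschitz function of the estimates of the robots in $A$ at the start of the pass and during it. If two parameters give the same protocol outputs for these estimates, they differ by $O(2^{-b})$.

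Choose a grid in $\Theta$ whose spacing is a sufficiently large multiple of $2^{-b}$. It has at least $2^{\nu^2b-O(1)}$ points, and the outputs of $A$ in any one pass distinguish them all.

After the loading stage, no input depends on $\theta$. The memories of all robots at that moment therefore determine the grid point. This proves the first inequality in (10).

For the second, note that for each grid point some pass uses at most $\Gamma=cTb/\kappa+o(b)$ message bits. The grid point is determined by the number of this pass, the memories of $A$ at its start, and its messages. There are at most $2^\Gamma(\Gamma+1)^{T_1}$ lists of $T_1$ strings with total length at most $\Gamma$. Taking logarithms, dividing by $b$ and letting $b\to\infty$ gives

$$
\nu^2\le\sum_{k\in A}s_k+c\Big(T_1+\frac{\nu^2}{\kappa}\Big).
$$

Let $\kappa\to\infty$ and apply (7) to obtain (10).

Finally, by Fubini's theorem, almost every $\sigma$ has a period $h$ for which (10) holds. Let $(s,c)$ be achievable. Since $n\le5\nu$, the first inequality gives $s\ge\nu/5$. Put $a=\lfloor8c\rfloor+1$.

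- If $a\le\nu$, the second inequality gives $as\ge\nu^2/2$. Since $a\le8(c+1)$, we have $(c+1)s\ge\nu^2/16$.
- If $a>\nu$, then $c\ge\nu/8$, so $cs\ge\nu^2/40$.

This proves (11). ∎

## 5. Examples

### 5.1 High-Precision Case

Suppose that Assumption A holds and that $\sigma$ lies outside the exceptional null set. The table compares three designs with the lower bound.

| Design | Storage $s$ | Message size $c$ | Theorem 9 requires |
|---|---|---|---|
| Block columns, after Henderson et al. (2020) | $O(n)$ | $O(n)$ | $s=\Omega(n)$, and $c=\Omega(n)$ at this storage |
| Coded filter with $d\approx\sqrt n$ | $O(n^{3/2}\log n)$ | $O(\sqrt n)$ | $s=\Omega(n^{3/2})$ at this message size |
| Full copies, after Kia et al. (2016) | $O(n^2)$ | $O(1)$ | $s=\Omega(n^2)$ at this message size |

More generally, fix $0<\alpha<1$ and allow storage $s=n^{1+\alpha}$. For large $n$, the infimum $c^*$ of the achievable message sizes satisfies

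$$
c^*=\Omega(n^{1-\alpha}),\qquad c^*=O(n^{1-\alpha}\log n).
$$

The first bound is (11). The second follows from Theorem 6, with $d$ a power of two close to a sufficiently large multiple of $n^{1-\alpha}\log n$.

A server does not remove the trade-off. The second inequality in (10) holds even if all robots outside $A$ have unlimited memory. In particular, if $\nu$ robots each store $o(n)$ numbers, then $c\ge(1-o(1))\nu/4$.

### 5.2 Short-Word Case

For simultaneous measurements and a small prior, the lower bound also holds without passing to a limit in $b$.

Take $\Omega_y=\Omega_z=I$, $m_k=0$ and $R_k=I$. Place a landmark and the robots, at distinct positions, within distance 10 of the origin. Assume that there are two sets of $\nu$ robots at distance at least one from each other.

**Proposition 10.** *There is an absolute constant $b_0$ with the following property. In this setting, let $n\ge3$, $b\ge48\log_2n+b_0$ and $\Sigma(0)=2^{-b/4}I$. Suppose a protocol has accuracy $2^{-b}$ on the $(0,1)$-quiet runs with at most $n^2$ measurements, using at most $sb$ bits per memory and $cb$ bits per message. Then*

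$$
(c+1)s\ge\nu^2/2560.
$$

*Proof.* Take $A$ inside one of the two sets, and let $N_1$ be the other. Let $\delta_j$ be any unit vector, so that $w_{ij}=\delta_j$. Choose a unit vector $v_{ij}$ for which $v_{ij}\times\delta_j$ is a unit vector orthogonal to $z^0_{i\,k(i)}$. Then $\|\psi_{ij}\|\ge1$, and the constants in Lemma 8 are absolute.

Use $\lambda=1$ and one pass, so that $T\le5\nu^2\le n^2$. With $\sigma=2^{-b/4}$, the accuracy is $\sigma^4$, and the outputs of $A$ determine each $\chi_{ij}$ to within $O(\sigma)$. By (8), they determine each $\theta_{ij}$ to within $O(\sigma n^6)$. They therefore distinguish the points of a grid with at least

$$
2^{\nu^2(b/4-6\log_2n-O(1))}\ge2^{\nu^2b/8}
$$

points.

Each message has at most $2^{cb+1}$ possible values. The counting in Theorem 9 now gives

$$
ns\ge\frac{\nu^2}8,\qquad
as+\frac{4\nu^2}{a}(c+1)\ge\frac{\nu^2}8\quad(1\le a\le\nu).
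$$

If $a=\lceil64(c+1)\rceil$ is at most $\nu$, the second inequality gives $as\ge\nu^2/16$, and hence $(c+1)s\ge\nu^2/1040$. Otherwise $c+1>\nu/64$, and the first inequality gives $s\ge\nu/40$. The claim follows in both cases. ∎

## 6. Conclusion

We have located the high-precision trade-off between storage and broadcast size for the multirobot GAME filter, up to a logarithmic factor. Under Assumption A and for almost every prior scale, the design of Henderson et al. (2020) has optimal storage order, and optimal message order for that storage. Additional storage reduces the message size almost in proportion, all the way to the replicated design.

Three questions remain open. We do not know whether the factor $\log d$ in Theorem 6 is necessary. The coded filter uses $\binom n{\lfloor n/d\rfloor}$ moduli, so its savings appear only for very long words, and we do not know whether they persist for words of $O(\log n)$ bits. Finally, our bounds concern reproducing the centralised estimate after every measurement. They leave room for cheaper filters that accept delayed or less accurate estimates.
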